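# Near-optimal confidence balls for causal discovery in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence ball for a completed partially directed acyclic graph (CPDAG) summarizes structural uncertainty by a center and a radius. The radius is measured in the model-oriented distance, which counts the edge insertions and deletions needed to pass between two Markov equivalence classes. Existing methods find this distance by searching a super-exponentially large poset. We show that it is NP-hard to approximate within some constant factor, even when every vertex has at most three parents. Our main result is a polynomial-time approximation within a factor $\exp\{O(\sqrt{\log p\log\log p})\}=p^{o(1)}$ for arbitrary CPDAGs on $p$ vertices. The factor is constant when the in-degree is bounded. The algorithm returns a path, so the resulting balls retain their coverage. The proof also gives a duality theorem: up to the same factor, the distance is the largest gap between the two graphs in any decomposable, score-equivalent criterion that changes by at most one per edge.

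## 1. Introduction

Causal discovery seeks to learn a directed acyclic graph (DAG) of cause and effect relations from data. Conditional independences determine this graph only up to Markov equivalence (Verma and Pearl, 1990), so the usual target is the CPDAG that encodes the equivalence class. At realistic sample sizes many CPDAGs may be plausible, and it is important to report how far apart they are.

Kang, Mazumder, Lembo and Taeb (2026) recently proposed such a report. They tune the perturbed PC procedure of Chang, Guo and Malinsky (2026) to obtain a collection of CPDAGs with asymptotic coverage, and enclose the collection in a ball around a point estimate. Their metric is the *model-oriented distance* of Taeb, Guo and Henckel (2025), the shortest path distance in the poset of CPDAGs under model inclusion. Equivalently, it is the smallest number of moves of greedy equivalence search (Chickering, 2002) that lead from one CPDAG to the other.

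Other measures of discrepancy are less suited to this purpose. The structural Hamming distance (Tsamardinos, Brown and Aliferis, 2006) can be large between neighboring models. The intervention and separation distances of Peters and Bühlmann (2015) and Wahl and Runge (2025) are not metrics.

The obstacle to using the model-oriented distance is computation. Taeb et al. (2025) give an A$^*$ search, guided by a lower bound from differing v-structures and by upper bounds from paths that change direction once. Kang et al. (2026) strengthen the lower bound through *mismatches*, and simplify the problem for polytrees and disconnected graphs. They note that dense graphs remain costly, and ask how much an approximate computation must inflate the radius. To our knowledge, neither a hardness result nor an approximation guarantee was available.

### 1.1. Our contributions

We first approximate the model-oriented distance within a factor $p^{o(1)}$ in polynomial time, with no restriction on the graphs. A family of linear programs supplies a lower bound, and a rounding procedure turns their solutions into a path. Consequently, a valid confidence ball whose radius is within $p^{o(1)}$ of the exact radius can always be computed efficiently.

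We next characterize what the distance measures. If a score changes by at most one in each step, then a large gap in that score forces a large distance. We prove the converse up to the factor $p^{o(1)}$.

Finally, we show why a new approach is needed. Exact computation is NP-hard, and no approximation scheme exists unless P = NP. The mismatch lower bound can be too small by a factor of order $p$, even if all mismatches are used. The best path that changes direction once can be too long by a factor of order $\sqrt p$.

Several ingredients have earlier sources. Our description of scores comes from the theory of imsets (Studený, 2005), and we process vertices sink first, as in Chickering (2002). The use of random pivots is in the spirit of Ailon, Charikar and Newman (2008). Lemma 3 combines the sampling method of Clarkson and Shor (1989) with a doubling argument from the theory of forbidden submatrices (Füredi, 1990; Bienstock and Győri, 1991).

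Section 2 collects background, and Section 3 states the main theorem. Section 4 develops the lower bounds, Section 5 constructs the paths, and Section 6 gives the negative results. The longer proofs are in the appendices.

## 2. Background

### 2.1. Graphical preliminaries

All graphs have a vertex set $V$ of size $p\ge3$. An edge $b\to u$ of a DAG is *covered* if $\mathrm{Pa}(u)=\mathrm{Pa}(b)\cup\{b\}$. Two CPDAGs are *neighbors* if they are adjacent in the Hasse diagram of the model inclusion order. We use three standard facts.

1. Two DAGs are Markov equivalent exactly when their skeletons and v-structures agree (Verma and Pearl, 1990).
2. Two DAGs are Markov equivalent exactly when a sequence of covered edge reversals joins them. Such a reversal preserves acyclicity (Chickering, 1995).
3. Two CPDAGs are neighbors exactly when they have representatives that differ by the insertion of one edge (Chickering, 2002).

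The *model-oriented distance* $d(\mathcal G,\mathcal H)$ is the length of a shortest path of neighbors from $\mathcal G$ to $\mathcal H$. Thus we may work with DAGs, charging one step for an insertion or deletion and nothing for a covered reversal. The *in-degree* of a CPDAG is the largest size of a parent set in any representative.

### 2.2. Scores

For $f:2^V\to\mathbb R$, write $\partial_vf(S)=f(S\cup\{v\})-f(S\setminus\{v\})$. The associated score of a DAG $D$ is
$$s_f(D)=\sum_{v\in V}\partial_vf(\mathrm{Pa}_D(v)).$$
This is the form taken by decomposable, score-equivalent criteria such as BIC (Studený, 2005). A covered reversal leaves $s_f$ unchanged, so $s_f$ is a function of the CPDAG. Inserting $a\to v$ when $v$ has parent set $S$ changes the score by $\partial_a\partial_vf(S)$.

**Definition 1** (Score distance). Let
$$d_{\rm score}(\mathcal G,\mathcal H)=\max\big\{s_f(\mathcal G)-s_f(\mathcal H):\ |\partial_a\partial_vf(S)|\le1\text{ for all }a\ne v\text{ and all }S\big\}.$$

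This quantity is symmetric and satisfies the triangle inequality. Moreover,
$$|\mathrm{Skel}(\mathcal G)\,\triangle\,\mathrm{Skel}(\mathcal H)|\le d_{\rm score}(\mathcal G,\mathcal H)\le d(\mathcal G,\mathcal H).\tag{1}$$
The second inequality follows by summing along a path. For the first, take $f(S)=\sum_e\epsilon_e\mathbf 1\{e\subseteq S\}$, with a suitable sign $\epsilon_e$ for each pair $e$. Its score is the sum of $\epsilon_e$ over the skeleton.

## 3. Confidence balls in polynomial time

### 3.1. Main result

**Theorem 1** (Approximation and duality). *There is an absolute constant $C$ for which the following holds with $\Phi(p)=\exp\{C\sqrt{\log p\log\log p}\}$. Given any CPDAGs $\mathcal G$ and $\mathcal H$, one can compute a number $\Lambda$ in deterministic polynomial time, and a path from $\mathcal G$ to $\mathcal H$ of length $\widehat d$ in expected polynomial time, such that*
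$$\Lambda\ \le\ d_{\rm score}(\mathcal G,\mathcal H)\ \le\ d(\mathcal G,\mathcal H)\ \le\ \widehat d\ \le\ \Phi(p)\,\Lambda .$$
*If both graphs have in-degree at most $\Delta$, a path of length at most $C\Delta\Lambda$ can be computed in deterministic polynomial time.*

The proof is completed in Appendix B.4. Randomness affects the running time and the choice of path, but the inequalities always hold.

### 3.2. Interpreting the theorem

The theorem gives $d\le p^{o(1)}d_{\rm score}$. Hence two CPDAGs are far apart essentially only when some score with bounded increments separates them.

By linear programming duality, $d_{\rm score}$ is the smallest $\ell_1$ norm of an expansion of the difference of the two standard imsets in elementary imsets. Nonnegative expansions correspond to model inclusion, and then the norm equals $d$ (Chickering, 2002; Studený, 2005). Theorem 1 extends this correspondence, approximately, to incomparable models. An expansion may have fractional coefficients of both signs, and its partial sums need not represent graphs. There is nevertheless a path of comparable length.

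### 3.3. Constructing the confidence regions

Let $\widehat{\mathfrak G}_n$ be a nonempty collection of plausible CPDAGs, such as the output of perturbed PC, and let $\widehat{\mathcal G}_0$ be a center. The ball of Kang et al. (2026) has radius $\widehat r=\max_{\mathcal G\in\widehat{\mathfrak G}_n}d(\widehat{\mathcal G}_0,\mathcal G)$.

**Corollary 1.** *A radius $\widetilde r$ with $\widehat r\le\widetilde r\le\Phi(p)\widehat r$ can be computed in expected time polynomial in $p$ and $|\widehat{\mathfrak G}_n|$. At every sample size, the ball of radius $\widetilde r$ has at least the coverage of the exact ball. In addition, the region*
$$\Big\{\mathcal G:\ \Lambda(\widehat{\mathcal G}_0,\mathcal G)\le\max_{\mathcal H\in\widehat{\mathfrak G}_n}\Lambda(\widehat{\mathcal G}_0,\mathcal H)\Big\}$$
*contains $\widehat{\mathfrak G}_n$, lies in the ball of radius $\Phi(p)\widehat r$, and has a polynomial-time membership test.*

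This follows from Theorem 1 by taking $\widetilde r$ to be the largest computed path length.

## 4. Lower bounds from certificates

### 4.1. The crossing diagram

Choose representatives of $\mathcal G$ and $\mathcal H$, and delete the $e_0$ edges that lie in only one skeleton. This leaves DAGs $D$ and $D'$ with a common skeleton. By (1) and the triangle inequality,
$$e_0\le d_{\rm score}(\mathcal G,\mathcal H),\qquad d_{\rm score}(D,D')\le2\,d_{\rm score}(\mathcal G,\mathcal H).\tag{2}$$
Let $N(v)$ be the set of vertices adjacent to $v$ in the common skeleton. Fix topological orders $\pi,\sigma:V\to\{1,\dots,p\}$ of $D$ and $D'$. All these choices are made by a fixed deterministic rule.

**Definition 2** (Cells, crossings and lines). A *cell* is an ordered pair $x=(b,u)$ with $\pi(b)<\pi(u)$ and $\sigma(u)<\sigma(b)$. It is a *crossing* if $b$ and $u$ are adjacent.

*Row* $b$ is the list of cells $(b,u)$, sorted by $\pi(u)$. *Column* $u$ is the list of cells $(b,u)$, sorted by $\sigma(b)$. Rows and columns are called *lines*. The vertex that names a line is its *owner*, and the other vertex of a cell is the *partner* of that cell on the line.

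The crossings are the edges that $D$ and $D'$ orient differently. For a cell $x=(b,u)$ and sets $X,Y\subseteq V$, define
$$K(x)=\{a:\pi(a)<\pi(u),\ \sigma(a)<\sigma(b)\},\qquad\delta_x(X,Y)=|(X\triangle Y)\cap K(x)|.$$
We will sort $\pi$ into $\sigma$ so that $K(x)$ is the set of vertices preceding $b$ and $u$ when they are exchanged. The exchange is a covered reversal if their adjacencies agree on $K(x)$.

Two observations are used repeatedly. If $x$ precedes $x'$ on a line, then $K(x')$ contains both $K(x)$ and the partner of $x$. Also, interchanging $D$ and $D'$ interchanges rows and columns.

### 4.2. Certificates

**Definition 3** (Certificate). Let $\lambda>0$. A *$\lambda$-certificate* consists of a set $T_\lambda$ of vertices, a set $Z_\lambda$ of crossings, and a set $C_\lambda$ of *cuts*, each placed in a gap between consecutive cells of a line. The crossings outside $Z_\lambda$ must satisfy two conditions.

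- **(C1)** If $x=(b,u)$ and $b,u\notin T_\lambda$, then $\delta_x(N(b),N(u))\le\lambda$.
- **(C2)** If $x$ precedes $x'$ on a line with no cut between them, and their partners $z,z'$ lie outside $T_\lambda$, then $\delta_x(N(z),N(z'))\le\lambda$.

The *weight* of the certificate is $\lambda(|T_\lambda|+|C_\lambda|)+|Z_\lambda|$.

Condition (C1) concerns differing v-structures. Condition (C2) captures the need to edit the same pair repeatedly, when one vertex must pass a sequence of vertices with different parents.

Certificates have a natural linear relaxation. Assign nonnegative variables $\alpha_v$, $\beta_x$ and $\gamma_g$ to vertices, crossings and gaps. Impose
$$\alpha_b+\alpha_u+\beta_x\ge1$$
whenever the inequality in (C1) fails, and
$$\alpha_z+\alpha_{z'}+\beta_x+\beta_{x'}+\sum_{g\text{ between }x\text{ and }x'}\gamma_g\ge1$$
whenever the inequality in (C2) fails. Let $\mathrm{LP}_\lambda$ be the minimum of $\lambda\sum\alpha_v+\lambda\sum\gamma_g+\sum\beta_x$. The program has $O(p^3)$ constraints.

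To round a solution, select the vertices and crossings whose variables are at least $1/5$. Walk along each line, and cut whenever the $\gamma$-mass since the previous cut reaches $1/5$. Each constraint has at most five terms, counting the sum as one. The result is therefore a certificate of weight at most $5\,\mathrm{LP}_\lambda$.

**Proposition 1** (Lower bound at every scale). *There is an absolute constant $C_1$ such that $\mathrm{LP}_\lambda\le C_1\,d_{\rm score}(D,D')$ for all $\lambda\ge1/4$.*

The proof is in Appendix A.

## 5. Constructing short paths

### 5.1. Labels and plans

A *labeling* assigns two subsets $\mathrm{row}(x),\mathrm{col}(x)\subseteq V$ to each cell $x$, one on each of its lines. A label specifies temporary adjacencies for the owner of the line.

For a line with owner $v$, list $N(v)$, then the labels of the line in order, then $N(v)$ again. Add the sizes of the symmetric differences between consecutive sets. The total over all lines is the *variation* $\mathrm{Var}$.

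We also choose a set $Z$ of *skipped* crossings, and call the other crossings *live*. The *error* of a crossing $x$ is $\delta_x(\mathrm{row}(x),\mathrm{col}(x))$.

**Lemma 1** (From labels to paths). *If every live crossing has error zero, a path from $D$ to $D'$ of length at most $\mathrm{Var}+2|Z|$ can be constructed in polynomial time.*

The proof is in Appendix B.1. We reach error zero through a sequence of approximate labelings.

**Definition 4** (Plan). A *$\kappa$-plan* consists of a labeling, a skipped set $Z$, a set $T$ of *active* vertices, and a partition of each line with an active owner into intervals, called *pieces*. It must satisfy two conditions.

- **(P1)** Labels are constant on each piece. All labels on a line with an inactive owner $v$ equal $N(v)$.
- **(P2)** Every live crossing has error at most $\kappa$. The error is zero if both its vertices are active.

The *size* of the plan is $|T|$ plus the number of pieces. Its *weight* is $\mathrm{Var}+|Z|+\kappa\cdot\text{size}$.

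### 5.2. Refining a plan

**Proposition 2** (Refinement). *Let $\kappa\ge1$ and $0<\lambda\le\kappa$. From a $\kappa$-plan of weight $W$ and a $\lambda$-certificate of weight $w$, one can construct in expected polynomial time a $2\lambda$-plan of weight at most*
$$C_2(\log p)^4\Big(W+\frac\kappa\lambda\,w\Big),$$
*where $C_2\geq 1$ is an absolute constant.*

The proof is in Appendices B.2 and B.3. Each live crossing between active vertices defines a *tile*, a rectangle of the diagram on which a single label is nearly correct. We give the tiles random priorities, and each line follows the best tile available to it. The number of changes of tile is then nearly linear in the number of pieces, however many crossings there are. Inactive vertices never change their labels, so agreement between $D$ and $D'$ costs nothing.

### 5.3. The algorithm

**Algorithm 1** (Approximate model-oriented distance).

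1. Form $D$, $D'$ and $e_0$ as in Section 4.1.
2. Set $t=\lceil\exp\sqrt{\log p\log\log p}\,\rceil$, $s=\lceil\log(2p)/\log t\rceil$, and $\kappa_j=t^{s-j}/2$ for $0\le j\le s$.
3. For $j=1,\dots,s$, solve and round $\mathrm{LP}_{\lambda_j}$ with $\lambda_j=\kappa_j/2$. Set
$$\Lambda=\frac{e_0+\max_j\mathrm{LP}_{\lambda_j}}{1+2C_1}.$$
4. Start from the plan with no active vertices and no skipped crossings. Apply Proposition 2 with the certificates for $\lambda_1,\dots,\lambda_s$ in turn.
5. Apply Lemma 1, and attach the $e_0$ steps that connect $\mathcal G$ to $D$ and $D'$ to $\mathcal H$.

The polylogarithmic loss in Proposition 2 accumulates over the stages, whereas the loss $\kappa/\lambda$ does not. The choice of $t$ balances the two.

## 6. Limits of exact computation and of existing bounds

**Theorem 2** (Hardness). *There is a constant $\eta>0$ such that approximating $d(\mathcal G,\mathcal H)$ within a factor $1+\eta$ is NP-hard. This holds even when the two CPDAGs have the same skeleton and in-degree at most three.*

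The proof is in Appendix C.1. For each fixed in-degree bound of at least three, the constant factor in Theorem 1 therefore cannot be made arbitrarily close to one, unless P = NP.

We next examine the bounds used by existing searches. In the terminology of Kang et al. (2026), a *detour operation* deletes an edge of the target skeleton or inserts an edge outside it. A *mismatch* is a set of detour operations at least one of which occurs on every path. Their lower bound is the skeleton difference plus twice the size of a smallest set of operations meeting all the chosen mismatches. A *down-up* path performs all deletions before all insertions, and an *up-down* path does the reverse.

**Proposition 3** (Gaps). *For every even $m\ge2$ and every $\ell\ge1$, there are CPDAGs on $2m\ell+2$ vertices with $m/2\le d\le2m$ for which every mismatch bound is at most $2$ and every down-up or up-down path has length at least $m\ell$.*

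The proof is in Appendix C.2. Taking $\ell=1$ gives a gap of order $p$ for the lower bound. Taking $\ell=m$ gives a gap of order $\sqrt p$ for the upper bounds.

## 7. Discussion

The exact radius of a model-oriented confidence ball is NP-hard to compute. It can be approximated from above within a subpolynomial factor for all CPDAGs, and within a constant factor for bounded in-degree. The radius also has an interpretation that does not involve the poset: up to these factors, it is the largest deviation from the center, over the plausible graphs, of a score with unit increments.

These are worst-case guarantees. We have not optimized the constants or implemented the algorithm, and exact search may well be preferable for small graphs.

Two questions remain. We do not know whether a constant factor is achievable for unbounded in-degree, or whether $d/d_{\rm score}$ is bounded. We have also not treated the confidence intervals of Kang et al. (2026). Their width is governed by down-up and up-down paths, which by Proposition 3 can behave very differently from shortest paths.

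## References

Ailon, N., Charikar, M. and Newman, A. (2008). Aggregating inconsistent information: ranking and clustering. *Journal of the ACM* 55(5).

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 123–134.

Bienstock, D. and Győri, E. (1991). An extremal problem on sparse 0-1 matrices. *SIAM Journal on Discrete Mathematics* 4, 17–27.

Chang, T.-H., Guo, Z. and Malinsky, D. (2026). Post-selection inference for causal effects after causal discovery. arXiv:2405.06763.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Uncertainty in Artificial Intelligence*.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research* 3, 507–554.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4, 387–421.

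Füredi, Z. (1990). The maximum number of unit distances in a convex $n$-gon. *Journal of Combinatorial Theory, Series A* 55, 316–320.

Kang, J., Mazumder, A., Lembo, G. C. and Taeb, A. (2026). Interpretable confidence regions for causal discovery. arXiv:2611.17771.

Misra, J. and Gries, D. (1992). A constructive proof of Vizing's theorem. *Information Processing Letters* 41, 131–133.

Peters, J. and Bühlmann, P. (2015). Structural intervention distance for evaluating causal graphs. *Neural Computation* 27, 771–799.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

Taeb, A., Guo, F. R. and Henckel, L. (2025). Model-oriented graph distances via partially ordered sets. arXiv:2511.10625.

Tsamardinos, I., Brown, L. E. and Aliferis, C. F. (2006). The max-min hill-climbing Bayesian network structure learning algorithm. *Machine Learning* 65, 31–78.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence*.

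Wahl, J. and Runge, J. (2025). Separation-based distance measures for causal graphs. *Artificial Intelligence and Statistics*.

## Appendix A. Proofs for Section 4

*Proof of Proposition 1.* Write $\zeta=d_{\rm score}(D,D')$ and $\mu(f)=s_f(D)-s_f(D')$. We construct a $\lambda$-certificate of weight $O(\zeta)$.

Linear programming duality, applied to Definition 1, gives an expansion
$$\mu(f)=\sum_jw_j\,\partial_{a_j}\partial_{b_j}f(S_j)\quad\text{for all }f,\qquad\sum_j|w_j|=\zeta,\tag{3}$$
with $a_j,b_j\notin S_j$. Let $c_{av}$ be the total of $|w_j|$ over the terms on the pair $\{a,v\}$. Put $k_v=\sum_ac_{av}$, so that $\sum_vk_v=2\zeta$.

Fix a small absolute constant $\varepsilon\le1/8$. Let $q=\lfloor\lambda/2\rfloor+1$, so that $\lambda/2<q\le5\lambda$. Call $v$ *heavy* if $k_v>\varepsilon\lambda$ and *light* otherwise. Let $T_\lambda$ be the set of heavy vertices, and let $Z_0$ be the set of crossings $(b,u)$ with $c_{bu}>\varepsilon$. Then $\lambda|T_\lambda|+|Z_0|\le3\zeta/\varepsilon$.

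*Triples.* Let $(b,u)$ be a crossing and $a\in K(b,u)$. Among $a,b,u$, the last vertex is $u$ in $\pi$ and $b$ in $\sigma$. Applying (3) to $f(S)=\mathbf 1\{a,b,u\in S\}$ gives
$$\big|\mathbf 1\{a\in N(u)\}-\mathbf 1\{a\in N(b)\}\big|\le c_{ab}+c_{au}+c_{bu}.\tag{4}$$
If $x=(b,u)\notin Z_0$ and both vertices are light, it follows that
$$\delta_x(N(b),N(u))\le\frac{k_b+k_u}{1-\varepsilon}\le\frac\lambda2.$$
This proves (C1). By the triangle inequality, it also proves (C2) on lines with light owners, without any cuts.

By symmetry, it remains to enforce (C2) on a heavy row $b$ at additional weight $O(k_b)$. Let $U$ list, in the order $\pi$, the light vertices $u$ for which $(b,u)$ is a crossing outside $Z_0$. If $u,u'\in U$ are distinct and nonadjacent, then (4) gives $c_{uu'}\ge1-2\varepsilon\ge1/2$. Hence
$$\text{each }u\in U\text{ is nonadjacent to at most }4\varepsilon q\text{ other vertices of }U.\tag{5}$$

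*Cutting the row.* Let $\varphi(r)=(1-r^2)^2$ for $|r|\le1$, and $\varphi(r)=0$ otherwise. Both $\varphi$ and $\varphi'$ are Lipschitz. The numbers $\omega_j=\varphi((j-1)/q)-\varphi(j/q)$, for $1\le j\le q$, are nonnegative and sum to one.

Scan $U$ from its end. If at most $q$ vertices remain, discard them and stop. Otherwise discard the last $q$ vertices $v_1,\dots,v_q$, which form a *window*, and set
$$y(a)=\sum_{j=1}^q\omega_j\mathbf 1\{a\in N(v_j)\}.$$
Call a remaining vertex $u$ *far* if at least $q$ vertices $a\in K(b,u)$ satisfy $|\mathbf 1\{a\in N(u)\}-y(a)|\ge1/2$. If no vertex is far, stop. Otherwise discard the last far vertex, cut immediately after its cell, and repeat on the vertices before it.

Put the crossings of the discarded vertices in $Z_\lambda$, together with $Z_0$. Two retained vertices with no cut between them were compared with the same function $y$, and neither was far. Wherever their adjacency indicators differ, one of them is at distance at least $1/2$ from $y$. Thus (C2) holds with the bound $2(q-1)\le\lambda$.

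If $m$ cuts were made, the added weight is at most $\lambda m+(m+1)(q+1)$. Since $b$ is heavy, $q\le5k_b/\varepsilon$. It therefore suffices to prove that $mq=O(k_b)$. In the rest of the proof, implied constants do not depend on $\varepsilon$.

*Test functions.* List the discarded far vertices and their windows in the order $\pi$ as $u_1,B_1,\dots,u_m,B_m$. Let $y_i$ be the function associated with $B_i$, and let $A_i$ be a set of $q$ vertices witnessing that $u_i$ is far. Put $B=\bigcup_iB_i$ and $\psi_i(r)=\varphi(r/q-i+1)$. For $a\in A_i$, define
$$f_{i,a}(S)=\mathbf 1\{a,b,u_i\in S\}\,\psi_i(|S\cap B|).$$

In $D'$, the vertex $b$ follows $a$, $u_i$ and all of $B$, so only $b$ can contribute to the score of $f_{i,a}$. Its parents include $B$, and $\psi_i(mq)=0$. The score of $D'$ is therefore zero.

In $D$, only $u_i$ and the later vertices of $B$ can contribute. By (5), the contribution of $u_i$ is $\mathbf 1\{a\in N(u_i)\}+O(\varepsilon)$. If $v$ follows $u_i$ and is the $r$th vertex of $B$, its contribution is
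$$\mathbf 1\{a,u_i\in N(v)\}\,\big[\psi_i(r')-\psi_i(r'-1)\big],\qquad r-4\varepsilon q\le r'\le r .$$
This vanishes unless $r\le(i+1)q$, which leaves at most $2q$ terms. Replacing $r'$ by $r$ changes each term by $O(\varepsilon/q)$. Dropping the condition $u_i\in N(v)$ changes at most $4\varepsilon q$ terms, each by $O(1/q)$. After these two changes the terms sum to $-y_i(a)$. Hence
$$|\mu(f_{i,a})|\ge\tfrac12-O(\varepsilon).\tag{6}$$

*Summing the expansion.* We now bound $\sum_i\sum_{a\in A_i}|\mu(f_{i,a})|$ through (3). A second difference of $f_{i,a}$ vanishes unless both of its vertices lie in $\{a,b,u_i\}\cup B$. It is $O(q^{-j})$ if exactly $j$ of the two lie outside $\{a,b,u_i\}$. It also vanishes at $S$ unless $\psi_i$ is nonzero at one of $|S\cap B|$, $|S\cap B|+1$ and $|S\cap B|+2$. A given term of (3) therefore affects only $O(1)$ indices $i$.

In the following table, $v,v'$ denote vertices of $B\setminus\{a\}$. When the pair contains $a$, the term determines $a$ up to two choices. Otherwise there are $q$ choices of $a$ for each $i$.

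| Pair | Total contribution, up to a constant |
|---|---|
| $\{a,b\}$ | $k_b$ |
| $\{b,v\}$ | $q\cdot q^{-1}k_b$ |
| $\{b,u_i\}$ | $q\sum_ic_{bu_i}$ |
| $\{a,u_i\}$ | $\sum_ik_{u_i}$ |
| $\{u_i,v\}$ | $q\cdot q^{-1}\sum_ik_{u_i}$ |
| $\{a,v\}$ | $q^{-1}\sum_{v\in B}k_v$ |
| $\{v,v'\}$ | $q\cdot q^{-2}\sum_{v\in B}k_v$ |

We have $c_{bu_i}\le\varepsilon$, $|B|=mq$, and $k_v\le2\varepsilon q$ for light $v$. Each of the last five entries is thus $O(\varepsilon mq)$. Comparison with (6) gives
$$mq\big(\tfrac12-O(\varepsilon)\big)\le O(k_b)+O(\varepsilon mq).$$
For a sufficiently small absolute constant $\varepsilon$, this yields $mq=O(k_b)$. Summing over the heavy rows and columns completes the proof. ∎

## Appendix B. Proofs for Section 5

### B.1. From labels to paths

*Proof of Lemma 1.* We maintain a linear order and a skeleton, which together define a DAG. Start from $D$ with the order $\pi$. Take the vertices $b$ in decreasing order of $\sigma$, and move each to the right by adjacent transpositions until it follows every $u$ with $\sigma(u)<\sigma(b)$.

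The transpositions are exactly the cells. When $(b,u)$ is performed, the vertices preceding $b$ are exactly $K(b,u)$. Each row is traversed in its own order, and each column in reverse order.

At a cell $x=(b,u)$, first restore the pair $\{b,u\}$ to its original adjacency status. There are then three cases.

- If $x$ is not a crossing, the transposition does not change the DAG.
- If $x$ is skipped, delete the edge, transpose, and reinsert the edge. This takes two steps.
- If $x$ is live, then for each $a\in K(x)$ make both $\{a,b\}$ and $\{a,u\}$ present if $a\in\mathrm{row}(x)$, and absent otherwise. The edge $b\to u$ is now covered, and we reverse it.

At the end, restore all pairs. The result is $D'$.

It remains to count the steps used for setting and restoring a pair $\{a,v\}$, where $\pi(a)<\pi(v)$. Since errors are zero, each setting of the pair follows coordinate $a$ of a label on a line of $v$, or coordinate $v$ of a label on a line of $a$.

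Column $a$ never sets the pair, and neither does the row of the vertex that is earlier in $\sigma$. Column $v$ sets it only at cells $(b,v)$ with $\sigma(b)>\max\{\sigma(a),\sigma(v)\}$. These all occur before the remaining row is traversed. If $(a,v)$ is a cell, the remaining row is row $a$, and it sets the pair only after that cell.

The status of the pair therefore follows a subsequence of the labels of one column, possibly returns to its original value, follows a subsequence of the labels of one row, and returns again. The number of changes is at most the variation of these two lines in the relevant coordinates. Each coordinate of each line is charged for at most one pair, so the total is at most $\mathrm{Var}$. ∎

### B.2. Tiles

Fix a plan and a certificate as in Proposition 2. We first make three preparations, without changing any label.

1. Skip the crossings of $Z_\lambda$. Also skip each crossing whose partner on one of its lines is missing from some label of that line. There are at most $\mathrm{Var}$ crossings of the latter kind, so at most $W+w$ crossings are now skipped.
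2. Activate the vertices of $T_\lambda$ and all vertices that belong to more than $\kappa$ skipped crossings. Each nonempty line of a newly active vertex starts as one piece. Call a vertex *old* if it was active in the input plan.
3. Split the pieces at the cuts of $C_\lambda$. Call a cell a *defect* of a line if its partner belongs to the label at that cell, but the cell is not a live crossing. Split further until every piece has at most $\kappa$ defects.

A defect is either a skipped crossing or a coordinate in which a label differs from the owner's adjacency set. There are thus $O(W+w)$ defects. If $n$ is the new number of active vertices and pieces, then
$$\kappa n=O\Big(W+\frac\kappa\lambda w\Big).\tag{7}$$
Throughout this subsection, the words live, active and piece refer to this prepared state.

Each live crossing $y=(b^*,u^*)$ between active vertices defines a *tile*. Let $P$ and $P'$ be the row piece and column piece containing $y$, with labels $Y$ and $Y'$. Let $u_-$ and $b_-$ be their first partners, and put
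$$I_y=\{v:\pi(u_-)\le\pi(v)\le\pi(u^*)\},\qquad J_y=\{v:\sigma(b_-)\le\sigma(v)\le\sigma(b^*)\}.$$
A *member column* is a vertex $u\in I_y$ for which $(b^*,u)$ is live. A *member row* is a vertex $b\in J_y$ for which $(b,u^*)$ is live. Members may be inactive.

By (P2), $\delta_y(Y,Y')\le\kappa$, and all members satisfy
$$\delta_{(b^*,u)}\big(\mathrm{col}(b^*,u),Y\big)\le\kappa,\qquad\delta_{(b,u^*)}\big(\mathrm{row}(b,u^*),Y\big)\le2\kappa.\tag{8}$$

**Lemma 2** (Structure of a tile). *Every tile $y$ has the following properties.*

*(a) On a member row $b$, at most $3\kappa$ live crossings $(b,u)$ with $u\in I_y$ have a partner that is not a member column. The symmetric statement holds on member columns.*

*(b) There are a set $L_y$, consisting of all but at most $7\kappa$ inactive members, and a set $X_y\subseteq V$ with $|X_y\triangle Y|\le3\kappa$, such that*
$$\delta_{(b^*,u)}(N(u),X_y)\le2\lambda,\qquad\delta_{(b,u^*)}(N(b),X_y)\le2\lambda$$
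*for all member columns $u\in L_y$ and all member rows $b\in L_y$.*

*Proof.* (a) Let $(b,u)$ be live, with $u\in I_y$ and $u\ne u^*$. By the first preparation, $u\in\mathrm{row}(b,u^*)\cap K(b,u^*)$. By (8), all but $2\kappa$ such vertices lie in $Y$. For these, $(b^*,u)$ is a cell of $P$, and it is either live or one of the at most $\kappa$ defects of $P$. For columns, use $Y'$ in place of $Y$.

(b) Start with all inactive members. Discard each member row $z\in I_y$ that is not also a member column. Such a vertex lies in $Y'\cap K(y)$. With at most $\kappa$ exceptions it lies in $Y$, and then $(b^*,z)$ is a defect of $P$. So at most $2\kappa$ vertices are discarded. Symmetrically, discard the at most $2\kappa$ member columns in $J_y$ that are not member rows.

If a member row remains, let $b_0$ be the last one in $\sigma$. Then $b_0$ is last in $\sigma$ among all remaining vertices, since a later one would lie in $J_y$ and be a member row.

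Now discard each member column $z$ with $\pi(z)>\pi(b_0)$ for which $(b_0,z)$ is not live. Such a vertex lies in $Y\cap K(b_0,u^*)$. By (8), all but $2\kappa$ of them are adjacent to $b_0$ and so form skipped crossings with it. Since $b_0$ is inactive, it belongs to at most $\kappa$ skipped crossings. At most $3\kappa$ further vertices are therefore discarded.

Let $L_y$ be the remaining set, and let $u_0$ be its last member column in $\pi$, if there is one. Define $X_y$ to agree with $N(u_0)$ on $K(b^*,u_0)$, with $N(b_0)$ on the rest of $K(b_0,u^*)$, and with $Y$ elsewhere. Omit the corresponding clause if $u_0$ or $b_0$ does not exist. By (8), $|X_y\triangle Y|\le3\kappa$.

Suppose that both exist. If $\pi(u_0)<\pi(b_0)$, then $b_0\in I_y$, so $b_0$ is a member column later than $u_0$, a contradiction. Hence either $u_0=b_0$ or $(b_0,u_0)$ is live. In the second case,
$$K(b^*,u_0)\cap K(b_0,u^*)=K(b_0,u_0),$$
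and (C1) shows that $N(u_0)$ and $N(b_0)$ differ on at most $\lambda$ elements of this set.

In all cases, $X_y$ agrees with $N(u_0)$ on $K(b^*,u_0)$ and is within $\lambda$ of $N(b_0)$ on $K(b_0,u^*)$. The pieces $P$ and $P'$ contain no cuts. Condition (C2) therefore extends these bounds to the other members in $L_y$, with an additional error of at most $\lambda$. ∎

A tile $y$ is *offered* on each active member row $b$ at the cells $(b,u)$ with $u\in I_y$. It is offered on each active member column $u$ at the cells $(b,u)$ with $b\in J_y$. Each offer is an interval of the line, ending at $(b,u^*)$ or $(b^*,u)$ respectively.

Given a strict priority order on tiles, each line with an active owner *picks* at each cell the best tile offered there, if any. A *run* is a maximal interval with the same pick, or with no pick.

**Lemma 3** (Few runs). *A priority order with $O(n\log^4p)$ runs in total can be found in expected polynomial time.*

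*Proof.* Let $h=\lceil\log_2p\rceil$. Give the pieces independent ranks in $\{0,\dots,h\}$, with $\mathbb P(\text{rank}\ge i)=2^{-i}$. The *level* of a tile is the smaller rank of its two pieces. Higher levels have priority, and tiles of equal level are ordered uniformly at random.

Call a cell of a line *exposed* if the offer of the tile picked there ends at that cell.

*Runs between exposed cells.* Split each line after its exposed cells. Within each resulting part the priority of the pick never decreases, where having no pick counts as lowest. Let $x_0$ be the first cell of a part. A tile first picked at a later cell $x$ has an offer starting at $x$. It outranks every other tile whose offer starts after $x_0$ and no later than $x$.

For a fixed level, list the tiles whose offers on this line start after $x_0$, sorted by starting cell with ties broken by a fixed rule. Each newly picked tile is a record in its list. Given the ranks, a list has at most $p^2$ tiles, and their priorities are in uniformly random order. Its number $R$ of records satisfies $\mathbb E\,2^R\le p^2+1$.

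Take a union bound over the at most $2p^2(h+1)$ choices of line, cell and level. With probability at least $3/4$, all lists have $O(h)$ records, and then every part has $O(h^2)$ runs. It remains to show that the expected number of exposed cells is $O(nh^2)$. By symmetry we consider only rows.

*Sampling.* In the rest of this proof, all crossings are live and have both vertices active. Suppose that $x$ is exposed on its row and its pick has level $i$. Then $x$ is such a crossing, and its column piece has rank at least $i$. For $i=h$, the expected number of these crossings is at most $np\,2^{-h}\le n$.

Fix $i<h$. Call a piece *marked* if its rank exceeds $i$. Call a crossing $x$ *open* if no tile of level greater than $i$ has an offer on its row that contains $x$ and ends strictly after $x$. An exposed cell with a pick of level $i$ is open.

Whether $x$ is open does not depend on the rank of its own column piece. The expected number of exposed cells of level $i$ is therefore at most twice the expected number of open crossings whose column piece is marked.

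*Doubling.* Define the *age* of a crossing $(b,u)$ as $\pi(u)-\pi(u_-)+1$, where $u_-$ is the first partner of its row piece. In one piece of row $b$, list the open crossings with marked column pieces as $x_j=(b,u_j)$, for $j=1,2,\dots$. At most $h+1$ indices satisfy $j=1$ or $\mathrm{age}(x_j)\ge2\,\mathrm{age}(x_{j-1})$. For every other index,
$$\pi(u_j)-\pi(u_{j-1})<\mathrm{age}(x_j)/2.$$

Group the crossings of each column piece into at most $h+1$ classes according to $\lfloor\log_2\mathrm{age}\rfloor$. Consider an index $j$ satisfying the last display. Suppose that some $x'$ in the class of $x_j$, at or after $x_j$, has a marked row piece. Then $x'$ is a tile of level greater than $i$, and $b$ is one of its member rows. Since $\mathrm{age}(x')>\mathrm{age}(x_j)/2$, we have $u_{j-1}\in I_{x'}$. This contradicts the openness of $x_{j-1}$.

Thus $x_j$ comes after every crossing of its class that has a marked row piece. The row pieces in a class are distinct and independently marked, so the expected number of such crossings in a class is at most $2^{i+1}$. The column piece is marked independently, with probability $2^{-i-1}$. These crossings therefore contribute at most $h+1$ per column piece in expectation.

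Each level contributes $O(nh)$ exposed cells in expectation, for a total of $O(nh^2)$. By Markov's inequality, there are $O(nh^4)$ runs with probability at least $1/2$. We count the runs and resample until this bound holds. ∎

### B.3. Refining a plan

*Proof of Proposition 2.* Make the preparations of Appendix B.2 and choose priorities by Lemma 3.

*Skipping.* In each row run with pick $y$, skip every live crossing whose partner is not a member column of $y$, or is an inactive member outside $L_y$. Do the same on columns, with member rows in place of member columns. By Lemma 2, this skips at most $10\kappa$ crossings per run.

*Relabeling.* Split the runs at the boundaries of pieces, and call the resulting intervals *fragments*. There are $O(n\log^4p)$ fragments. Consider one whose current label is $Q$.

- Suppose that it picks a tile $y$, and let $Y$ be as in Appendix B.2. Say that a cell $x$ *passes* if $\delta_x(Q,Y)\le3\kappa$. The passing cells form an initial interval of the fragment. If this interval is nonempty and ends at $x$, change its label to agree with $X_y$ on $K(x)$.
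- Suppose that it has no pick. Every live crossing between active vertices is offered its own tile, so all live crossings of this fragment have inactive partners. If there are any, let $x$ be the last one, with partner $z$. Change the label of the fragment to agree with $N(z)$ on $K(x)$.

All tests refer to the labels before relabeling. A label changes in at most $6\kappa$ coordinates in the first case, and at most $\kappa$ in the second. The variation thus grows by at most $12\kappa$ per fragment. Each fragment gives at most two new pieces, and (P1) holds.

*Errors.* Let $x=(b,u)$ be a crossing that is still live. We use the following observation. Suppose that a line of $x$ picks $y$ at $x$, and that at least one of $b,u$ is not old. Then $b$ is a member row and $u$ is a member column of $y$. A vertex that is not old had constant labels in the input plan. By (8), its label at $x$ was within $2\kappa$ of $Y$ on $K(x)$. By (P2), the other label was within $3\kappa$. Hence $x$ passes on every line that picks $y$ there.

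We now check (P2) with $2\lambda$ in place of $\kappa$.

1. *Both vertices are inactive.* The error is at most $\lambda$ by (C1).
2. *Exactly one vertex is active.* If its line has no pick at $x$, the error is at most $\lambda$ by (C2). If it picks $y$, then the partner lies in $L_y$ and $x$ passes. The new label agrees with $X_y$ on $K(x)$, so the error is at most $2\lambda$ by Lemma 2(b).
3. *Both vertices are active.* Both lines have a pick at $x$. Since $x$ was not skipped, the pick of each line is also offered to the other line at $x$. The two picks are therefore the same tile $y$. If both vertices are old, their input labels agree on $K(x)$, so $x$ passes on both lines or on neither. Otherwise it passes on both, by the observation. In each case the new error is zero.

The result is a $2\lambda$-plan of weight $O(W+w+\kappa n\log^4p)$. Equation (7) gives the stated bound. ∎

### B.4. The main theorem

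*Proof of Theorem 1.* Consider Algorithm 1. Every $\lambda_j$ is at least $1/4$, so Proposition 1 and (2) give $\Lambda\le d_{\rm score}(\mathcal G,\mathcal H)$. The inequality $d_{\rm score}\le d$ is part of (1).

Since $\kappa_0\ge p$, the initial plan is a $\kappa_0$-plan of weight $W_0=0$. For $1\le j\le s$ we have $\kappa_{j-1}\ge1$ and $\kappa_{j-1}/\lambda_j=2t$. Proposition 2 gives a $\kappa_j$-plan of weight
$$W_j\le C_2(\log p)^4\big(W_{j-1}+10t\,\mathrm{LP}_{\lambda_j}\big).$$
Consequently,
$$W_s\le10ts\,\big(C_2\log^4p\big)^s\max_j\mathrm{LP}_{\lambda_j}.$$
Both $\log t$ and $s\log(C_2\log^4p)$ are $O(\sqrt{\log p\log\log p})$. Errors are integers and $\kappa_s=1/2$, so the final plan has error zero. Lemma 1 yields a path from $\mathcal G$ to $\mathcal H$ of length at most $e_0+2W_s\le\Phi(p)\Lambda$, for a suitable $C$.

Now suppose that the in-degree is at most $\Delta$. Take the certificate at $\lambda_s=1/4$, whose weight is $w=O(\Lambda)$. Skip its crossings, and all crossings that contain one of its at most $4w$ vertices. Every crossing containing $v$ joins $v$ to a parent in $D$ or in $D'$, so there are at most $2\Delta$ such crossings.

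Give every line with owner $v$ the constant label $N(v)$. The variation is zero, and every live crossing has error zero by (C1). Lemma 1 gives a path of length at most $e_0+2(w+8\Delta w)=O(\Delta\Lambda)$. ∎

## Appendix C. Proofs for Section 6

### C.1. Hardness

*Proof of Theorem 2.* For some $\eta_0>0$, it is NP-hard to approximate the minimum vertex cover size of a cubic graph within $1+\eta_0$ (Alimonti and Kann, 2000). Let $\Gamma=(U,F)$ be a cubic graph with minimum cover size $\tau$. Color its edges properly with four colors, which takes polynomial time (Misra and Gries, 1992).

*Construction.* Define a directed graph $R$ with a path $v^-\to v\to v^+$ for each $v\in U$. For each $e=\{v,v'\}\in F$, add a vertex $w_e$ and two arcs according to the color of $e$:

| Color | Arcs |
|---|---|
| 1 | $v^-\to w_e\leftarrow (v')^-$ |
| 2 | $v^+\leftarrow w_e\to (v')^+$ |
| 3 | $v\leftarrow w_e\to v'$ |
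| 4 | $v\to w_e\leftarrow v'$ |

Add a source $a$ with an arc to every $v\in U$ and to every $w_e$ of color 3 or 4. Call the result $D$, and obtain $D'$ by reversing all arcs of $R$. Each $w_e$ is a source or a sink of $R$, so both graphs are acyclic. Both have in-degree at most three. The skeleton of $R$ has no cycle of length less than six.

Following Kang et al. (2026), call an unshielded triple *forbidden* if it is a v-structure in exactly one of the DAGs. The forbidden triples here are the pairs of arcs of $R$ with a common head or a common tail, and the triples $a-v-v^\pm$. Distinct forbidden triples have distinct pairs of outer vertices.

Form a graph $\Gamma'$ whose nodes are skeleton edges, joining the two edges of each forbidden triple. Apart from isolated nodes, it has the following parts.

- For each $v\in U$, there is a path on the three nodes $\{v^-,v\}$, $\{a,v\}$ and $\{v,v^+\}$.
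- For each $e=\{v,v'\}$, the two edges of $R$ at $w_e$ are adjacent nodes. One is joined to an end of the path of $v$, and the other to an end of the path of $v'$.

*Lower bound.* Take a vertex cover of $\Gamma'$, and let $S$ be the set of $v$ whose path contains at least two chosen nodes. For $v\notin S$, only the middle node is chosen. Each edge $e$ of $\Gamma$ needs at least one of its two nodes, and needs both if $S$ does not cover $e$. The cover thus has at least $|U|+|F|+\tau$ nodes.

Every path from $D$ to $D'$ edits a pair inside each forbidden triple. Indeed, the indicator that a set contains the triple gives different scores to $D$ and $D'$, and no other edit changes this score. Replacing each edited outer pair by an edge of its unique triple gives a vertex cover of $\Gamma'$. The skeletons agree, so every edited pair is edited at least twice. Hence $d(D,D')\ge2(|U|+|F|+\tau)$.

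*Upper bound.* Let $S$ be a minimum vertex cover of $\Gamma$. Delete the following edges from both DAGs.

- For $v\in S$, delete $\{v^-,v\}$ and $\{v,v^+\}$.
- For $v\notin S$, delete $\{a,v\}$.
- For each $e$, delete one edge of $R$ at $w_e$. If $e$ has an end outside $S$, choose the edge on that side.

This deletes $|U|+|F|+\tau$ edges and destroys every forbidden triple. A new unshielded triple can arise only from a triangle, and all triangles have the form $\{a,v,w_e\}$. If $\{a,v\}$ is deleted, then so is $\{v,w_e\}$. If only $\{v,w_e\}$ is deleted, the new triple is centered at $a$ and is a v-structure in neither DAG.

The reduced DAGs are therefore equivalent, and
$$d(D,D')=2(|U|+|F|+\tau).$$
Since $\Gamma$ is cubic, $|U|+|F|\le5\tau$. Approximating $d$ within $1+\eta_0/6$ would thus approximate $\tau$ within $1+\eta_0$. ∎

### C.2. Gaps in existing bounds

*Proof of Proposition 3.* Take vertices $a,b$ and blocks $U_1,\dots,U_{2m}$ of size $\ell$. Make all vertices other than $a$ pairwise adjacent, and join $a$ to the blocks with even index. Let $D$ have the order $a,b,U_1,\dots,U_{2m}$, and obtain $D'$ by moving $b$ to the end.

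We can move $b$ through an even block by covered reversals when $a\to b$ is present, and through an odd block when it is absent. This gives a path of length $2m$ whose only detour operation is the insertion of $\{a,b\}$. Every mismatch contains this operation, so every mismatch bound is at most $2$.

Let $Q$ contain one vertex from each of $2r$ consecutive blocks, starting with an odd block, and set
$$f_Q(S)=\mathbf 1\{a,b\in S\}\,(-1)^{|S\cap Q|}.$$
In $D$, each vertex of $Q$ in an even block contributes $2$ to the score, and no other vertex contributes. In $D'$ the score is zero. The gap is thus $2r$. All second differences of $f_Q$ are at most $4$ in absolute value, so the choice $r=m$ gives $d\ge m/2$.

Now partition the vertices of the blocks into $m\ell/2$ such sets $Q$ with $r=2$. Each has a score gap of $4$. A down-up or up-down path edits $\{a,b\}$ at most twice, and each such edit changes the score by one in absolute value. The path must therefore edit another pair inside $Q\cup\{a,b\}$. These pairs are distinct for different sets $Q$, and each is edited twice. The path has length at least $m\ell$. ∎
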